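# Optimal Identification Time and Transient for Supervisory Switching Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how quickly a supervisor can find the matching controller for a partially observed linear plant that belongs to a known collection of $N$ models. Sun and Jadbabaie showed that $O(N\log^2N)$ steps suffice, with a transient exponential in $N$. They later reduced the time to $O(\alpha\,\mathrm{polylog}\,N)$, where the graph parameter $\alpha$ can equal $N$. We prove that a maximum-likelihood supervisor needs $O(\log N)$ steps when the candidate controllers have bounded gain, and $O(N)$ steps with no restriction on their gain. For gain $k\ge1$, the minimax time is $\Theta(k^2\log(1+N/k^2))$. With a sufficiently long constant dwell time, the same supervisor has an $L_2$-gain polynomial in $N$, even when the models cannot be told apart. No switching rule can avoid polynomial growth. The upper bounds are dimension-free and use neither observability nor a margin of instability.

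## 1 Introduction

This paper establishes matching upper and lower bounds on the time and the transient needed to control an unknown linear plant by switching. In *estimator-based supervision* [6, 11], each of $N$ candidate models comes with a controller designed for it. A supervisor compares the predictions of the models with the measurements and, subject to a dwell time, connects the controller of the best predictor. A wrong choice may destabilize the plant. It therefore matters how long wrong choices persist and how much the state grows in the meantime.

Sun and Jadbabaie developed a finite-time theory for this problem under partial observation. Their first algorithm [14] takes $O(N^2)$ steps. The bandit algorithm of [15] takes $O(N\log^2N)$ steps, and its $L_2$-gain bound has a transient constant exponential in that time. This result assumes observability of the matched loops, a margin of instability for the unstable loops, and pairwise separation of the models under every controller. The closest work is the sequel [16], which tests several models on one trajectory. It uses $O(\alpha\log N)$ episodes of length $O(\log^2N)$. Here $\alpha\le N$ is the independence number of a graph recording which model–controller pairs are observable and have output directions with little noise amplification.

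Logarithmic dependence on $N$ is known when the state is measured. Chatzikiriakos and Iannelli [2] obtain it for maximum-likelihood identification in open loop. Muehlebach, He and Jordan [12] obtain it for online control under a persistence-of-excitation assumption. Other related work treats switching among black-box controllers with state measurements [9], and minimax adaptive control [8, 13], where the disturbances are adversarial and the feedback law is designed freely. In our setting the state is hidden and the controllers are given, so informativeness of the data has to be proved.

**Contributions.** We analyze a classical supervisor, which selects the most likely model in a bank of Kalman filters [1, 10]. Theorems 3 and 4 improve both conclusions of the main theorem of [15].

- The matching controller is found in $O(\log(N/\delta))$ steps with probability $1-\delta$ whenever the controller gains are bounded, regardless of $\alpha$. Without a gain bound, $O(N\log(4/\delta))$ steps suffice.
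- The transient constant is polynomial in $N/\delta$, and this needs no separation between the models.
- These dependences on $N$ are optimal among all switching rules. We also determine the transition between the two time regimes and the order of the polynomial's degree.

The main new ingredient is Proposition 1. It shows that every controller, however destabilizing, supplies a fixed fraction of the information guaranteed by a model's own controller. Proposition 2 then shows that a model which is hard to reject has a safe controller.

## 2 Problem Settings

We use the architecture of [15]. The plant is model $i_\star$ among $N\ge2$ known models

$$x_{t+1}=A_ix_t+B_i\bar u_t+w_t,\qquad y_t=C_ix_t+\eta_t,\qquad x_0=0 .$$

The candidate controllers share a state $\check x_t$, with $\check x_0=0$. When the switching signal is $p_t=j$,

$$\check x_{t+1}=\check A_j\check x_t+\check B_jy_t,\qquad \bar u_t=u_t+\check C_j\check x_t+\check D_jy_t .$$

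The process noise $w_t$, exploratory input $u_t$ and measurement noise $\eta_t$ are centered Gaussian vectors, independent of each other and over time. Their covariances are $\sigma_w^2I$, $\sigma_u^2I$ and $\sigma_\eta^2I$, with known positive variances. The supervisor sees $y$ and $u$ and chooses $p$.

Put $\xi_t=(x_t,\check x_t)$ and $d_t=(w_t,u_t,\eta_t)$. Plant $i$ and controller $j$ form the *loop* $[i,j]$, with dynamics

$$\xi_{t+1}=A_{[i,j]}\xi_t+E_{[i,j]}d_t .$$

Every matched matrix $A_{[i,i]}$ has spectral radius below one. The other loops may be unstable. Let $B_{[i,j]}$ be the block of $E_{[i,j]}$ that multiplies $u_t$, and let $C_{[i,j]}=[C_i,0]$.

**Assumption 1.** Let $G_{[i,j]}$ be the matrix $[CA^{h-1}B,\dots,CAB,CB]$ of loop $[i,j]$. For some $h\ge1$ and $\gamma>0$,

$$\|G_{[i,j]}-G_{[j,j]}\|_F\ge\gamma\qquad\text{for all }i\ne j .$$

This follows from Assumption 3 of [15], and also from Assumption 1 of [16]. We do not use Assumptions 1 and 2 of [15].

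The identification time depends on three further quantities.

- The noise-to-probe ratio is $\varrho=\max\{\sigma_w,\sigma_u,\sigma_\eta\}/\sigma_u\ge1$.
- The largest $\mathcal H_\infty$ norm from $d$ to $y$ among the *matched* loops is $\zeta$.
- The controller gain over $m$ steps is $k_m=\max_j\|K_j^m\|$, where $K_j^m$ is the zero-state input–output map of controller $j$ over $m$ steps.

We have $\|K_j^m\|\le\|\check D_j\|+\sum_{s=0}^{m-2}\|\check C_j\check A_j^s\check B_j\|$. Thus bounded controller matrices give bounded $k_m$, whether or not the controllers are stable.

The gain bounds use two more constants. Let $R\ge2$ bound every $\|A_{[i,j]}\|$ and $\|E_{[i,j]}\|$. Let $\Gamma$ be such that every trajectory of every matched loop, with arbitrary initial state and input, satisfies

$$\sum_{t<m}\big(\|\xi_t\|^2+\|y_t\|^2+\|\bar u_t\|^2\big)\le\Gamma^2\Big(\|\xi_0\|^2+\sum_{t<m}\|d_t\|^2\Big)\quad\text{for all }m. \tag{1}$$

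Stability ensures that $\Gamma$ exists, and $1\le\zeta\le\Gamma$. Unlike [15], we count $\eta$ among the inputs in all these gains, because feedback passes it to the state.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A signal without a time index is stacked over the window under discussion. The zero-state map from $u$ to $y$ of loop $[i,j]$ over $m$ steps is $\mathcal G^m_{ij}$. The Bhattacharyya *affinity* of two densities $f,f'$ is $\int\sqrt{ff'}$. In statements about growth in $N$, the parameters not displayed are held fixed.

## 3 Algorithm Design and Evaluation Criteria

The supervisor runs one Kalman filter per model, starting from $\hat x_{i,0}=0$ and $\Pi_{i,0}=0$:

$$
\begin{aligned}
&e_{i,t}=y_t-C_i\hat x_{i,t},\qquad V_{i,t}=C_i\Pi_{i,t}C_i^\top+\sigma_\eta^2I,\qquad W_{i,t}=A_i\Pi_{i,t}C_i^\top V_{i,t}^{-1},\\
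&\hat x_{i,t+1}=A_i\hat x_{i,t}+B_i\bar u_t+W_{i,t}e_{i,t},\\
&\Pi_{i,t+1}=A_i\Pi_{i,t}A_i^\top+\sigma_w^2I-W_{i,t}V_{i,t}W_{i,t}^\top .
\end{aligned}
$$

Each model is evaluated by its log-likelihood score

$$s_i(t)=-\frac12\sum_{r<t}\big(e_{i,r}^\top V_{i,r}^{-1}e_{i,r}+\log\det V_{i,r}\big).$$

> **Algorithm 1 (maximum-likelihood supervision with dwell time $\tau$).**
> For episodes $\ell=0,1,2,\dots$:
> 1. Let $i_\ell$ be the smallest index that maximizes $s_i(\ell\tau)$.
> 2. Set $p_t=i_\ell$ for $\ell\tau\le t<(\ell+1)\tau$, and update all filters and scores at each step.

The analysis faces two difficulties.

- Assumption 1 separates model $i$ from the truth only under controller $i$. To avoid trying all $N$ controllers, we must reject model $i$ while another controller is active.
- Models close to the truth survive for a long time. We must show that the state does not keep growing during this period.

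### 3.1 System Identification

An unstable loop amplifies the difference between two models, but it also amplifies the noise. The same causal, invertible map acts on both, so it cancels in the likelihood. The remaining term describes how the active controller shapes the plant input. A resolvent identity compares this term with its value under the model's own controller.

For $g>0$, define

$$\mathcal I(g)=\frac1{4+8\varrho^2\zeta^2/g^2},\qquad \chi_m(g)=\big(1+2k_m(\zeta+g)\big)^2 .$$

Let $\mathcal F_t=\sigma(y_r,u_r:r<t)$. The following result is proved in Appendix B.

**Proposition 1.** *Consider a window $t,\dots,t+m-1$ inside an episode that uses controller $j$. Let $i,i'$ be models with $\|\mathcal G^m_{i'i}-\mathcal G^m_{ii}\|_F\ge g>0$. Let $f_i,f_{i'}$ be the conditional densities, given $\mathcal F_t$, of the data $(y,u)$ in the window under these models. Then*

$$\int\sqrt{f_if_{i'}}\le\begin{cases}e^{-\mathcal I(g)}&\text{if }j=i,\\ e^{-\mathcal I(g)/\chi_m(g)}&\text{for every }j.\end{cases}$$

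The bound is uniform over the past, and no norm of a mismatched loop appears in it.

### 3.2 Instability Detection

A separate test for instability is unnecessary. Suppose that loop $[i,j]$ responds to $u$ almost as loop $[j,j]$ does for one episode. Then its inputs and outputs have bounded energy during that episode. The plant and the controller each belong to some stable loop, so neither can hide a large internal state. Over a long enough episode, bounded state energy forces contraction.

Define

$$Q=33\Gamma^6,\qquad \tau_\Gamma=1+2Q\log(2Q),\qquad \varepsilon=\frac1{1+k_\tau^2}.$$

**Proposition 2.** *If $\tau\ge\tau_\Gamma$ and $\|\mathcal G^\tau_{ij}-\mathcal G^\tau_{jj}\|_F\le\varepsilon$, then $\|A_{[i,j]}^\tau\|\le1/2$.*

The proof is in Appendix C. A controller that fails to contract the state therefore belongs to a model at distance at least $\varepsilon$ from the truth. Proposition 1 rejects that model at a rate independent of $\gamma$.

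## 4 Main Result

We now combine the two propositions.

**Theorem 3.** *Let $\delta\in(0,1)$ and run Algorithm 1.*

*(a) Suppose that Assumption 1 holds and $\tau$ is a multiple of $2h$. Put*

$$M=\min\Big\{N,\ \big(1+2k_{2h}(\zeta+\gamma\sqrt h)\big)^2\Big\},\qquad T_{\rm id}=\Big\lfloor 8\Big(\tau+\frac{4\varrho^2\zeta^2}{\gamma^2}\Big)M\log\frac{4N}{M\delta}\Big\rfloor .$$

*With probability at least $1-\delta$, we have $p_t=i_\star$ for all $t\ge T_{\rm id}$, and for every $T\ge T_{\rm id}$,*

$$\sum_{t=0}^T\|\xi_t\|^2\le C_0\sum_{t<T_{\rm id}}\|d_t\|^2+C_1\sum_{t=T_{\rm id}}^T\|d_t\|^2, \tag{2}$$

*where $C_0=8\Gamma^2R^{2T_{\rm id}}$ and $C_1=2\Gamma^2$.*

*(b) Suppose that $\tau\ge\tau_\Gamma$. Assumption 1 is not required. There is a constant $c$, depending only on $\tau,\Gamma,R,k_\tau$, such that with probability at least $1-\delta$,*

$$\sum_{t=0}^T\|\xi_t\|^2\le\Big(\frac N\delta\Big)^{c\varrho^2}\sum_{t=0}^T\|d_t\|^2\qquad\text{for all }T. \tag{3}$$

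*If the hypotheses of both parts hold, then with probability at least $1-2\delta$ the conclusions of (a) hold with $C_0=2(N/\delta)^{c\varrho^2}$.*

*Proof sketch.* The square root of the likelihood ratio of a wrong model to the true model is a supermartingale. By Proposition 1, it contracts in expectation in every episode. It contracts at the stronger rate when the controller of either model is active. A model is selected only when its ratio is at least one, which limits both how late and how often it can be selected. Summing these constraints gives (a). For (b), we apply the same argument only to controllers that fail to contract the state. Appendix D gives the details. ∎

Part (a) improves the sample complexity. Since $M\log(4N/(M\delta))$ increases on $1\le M\le N$, the choice $\tau=2h$ gives

$$T_{\rm id}\le16\Big(h+\frac{2\varrho^2\zeta^2}{\gamma^2}\Big)\min\Big\{\chi_{2h}(\gamma\sqrt h)\log\frac{4N}\delta,\ \ N\log\frac4\delta\Big\}.$$

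For bounded controllers, the first term replaces the $O(N\log^2N)$ of [15] and the $O(\alpha\log^3N)$ of [16] by $O(\log N)$. The second term removes both factors of $\log N$ from [15] with no dependence on the controller gain. If the gains grow with $N$, we claim no comparison between $M$ and $\alpha$.

Part (b) improves the transient. In [15], the exponential transient was attributed to the lower bound of Chen and Hazan [3]. That lower bound is exponential in the dimension of an unknown system. By (3), it has no analogue exponential in $N$ for a known collection with bounded constants. The exponent in (3) also stays bounded as $\gamma\to0$, although $T_{\rm id}$ diverges.

**Remark 1.** Algorithm 1 uses neither $\delta$ nor $\gamma$. Letting $\delta\to0$ in part (a) shows that it settles on the matching controller almost surely.

## 5 Lower Bounds

One scalar example shows that Theorem 3 is sharp. Let $\mathbf e_0,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^{N+1}$. For $a,b,\kappa\in\mathbb R$ and $v\in\mathbb R^{N+1}$, define plant $i$ and controller $j$, with $1\le i,j\le N$, by

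$$x_{t+1}=ax_t+(v+b\mathbf e_i)^\top\bar u_t+w_t,\qquad y_t=x_t+\eta_t,\qquad \bar u_t=u_t-\kappa\,\mathbf e_jy_t. \tag{4}$$

Take $\sigma_w=\sigma_\eta=\varrho\sigma_u$. The supervisor must locate one exceptional actuator. Feedback tests one actuator per step, while $u$ tests all of them weakly.

In this section a supervisor may choose $p_t$ as any function of $y_0,\dots,y_t$, $u_0,\dots,u_t$ and an independent random seed. No dwell time is imposed. We say that it *succeeds by time $T$* if, for every $i_\star$, with probability at least $1-\delta$ it sets $p_t=i_\star$ for some $t\le T$. This is weaker than committing to $i_\star$ by time $T$.

**Theorem 4.** *Let $N\ge2$, $\varrho\ge1$ and $0<\delta\le1/4$.*

*(a) For every $k\ge1$ and $0<\gamma\le1/2$, there is a collection satisfying Assumption 1 with $h=2$, $\zeta\le5$ and $k_m=k$ for all $m$, on which success by time $T$ requires*

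$$T+1\ge\min\Big\{\frac N4,\ \frac\Lambda3\log\frac N{2\Lambda\delta}\Big\},\qquad \Lambda=\min\Big\{N,\frac{k^2\varrho^2}{\gamma^2}\Big\}.$$

*(b) There is a collection with $h=2$, $\gamma=1$ and $\zeta\le2$ on which success by time $T$ requires $T+1\ge N/5$.*

*(c) Let $\delta\le1/12$ and $N\ge\max\{(384\varrho^2)^2,\ 21\varrho^2\log(N/\delta)\}$. There is a collection with $h=1$, $\gamma=1/8$ and $\Gamma,R,k_m$ bounded by absolute constants such that, for every supervisor, some $i_\star$ and $T$ satisfy*

$$\Pr\Big(\sum_{t=0}^T\|\xi_t\|^2>(N/\delta)^{2\varrho^2}\sum_{t=0}^T\|d_t\|^2\Big)>\delta .$$

*The collections in (b), in (c), and in (a) with $k=1$ satisfy all three assumptions of [15], with $\nu=\varepsilon_c=\varepsilon_a=1$ in the notation used there.*

The proof is in Appendix E. Together with Theorem 3, it has three consequences.

1. Fix $\gamma\le1/2$, $\varrho$ and $\delta\le1/4$. Over collections with $h=2$, $\zeta\le5$ and $k_4\le k$, the minimax number of steps is $\Theta(k^2\log(1+N/k^2))$, uniformly in $N\ge2$ and $k\ge1$.
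2. Put $\Lambda_0=k^2\varrho^2/\gamma^2$. Once $N\ge\max\{\Lambda_0^2,\Lambda_0\log(N/\delta)\}$, the minimax number of steps on this class is $\Theta(\Lambda_0\log(N/\delta))$, with absolute constants.
3. For large $N$, the optimal constant in (3) is $(N/\delta)^{\Theta(\varrho^2)}$.

The examples have $N+1$ inputs, so optimality is meant among dimension-free bounds.

## 6 Conclusion

Maximum-likelihood supervision attains the optimal dependence on the number of candidates, for both identification time and transient. With bounded controllers, the time is logarithmic and the transient is polynomial.

We have not optimized the dependence on $h$, $\zeta$ and $\Gamma$. In particular, the dwell time $\tau_\Gamma$ and the constant $c$ are conservative. The proofs also use Gaussian noise and exact membership of the plant in the collection. Removing the latter condition would extend the result to finite covers of a continuum of plants.

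## A Mathematical Preliminaries

We first recall why the Kalman filter remains exact under feedback. Under model $i$, subtract from $y$ the known response to $\bar u$, and call the remainder $y^0$. It depends only on $(w,\eta)$. By induction, $\mathcal F_t=\sigma(y^0_r,u_r:r<t)$.

Since $u$ is independent of $(w,\eta)$, the open-loop filtering formulas apply. Thus $x_t$ given $\mathcal F_t$ has law $\mathcal N(\hat x_{i,t},\Pi_{i,t})$, and $\Pi_{i,t}$ does not depend on the switching rule. It follows that $\exp(s_i(t)-s_{i'}(t))$ is the likelihood ratio of the data before time $t$.

The next lemma bounds an affinity using only one of the two noise covariances.

**Lemma 5.** *For $r=1,2$, let $f_r$ be the joint density of $u\sim\mathcal N(0,\sigma^2I)$ and $y\mid u\sim\mathcal N(\mu_r+F_ru,\Omega_r)$, where $\Omega_r\succ0$. With $F=F_2-F_1$,*

$$\int\sqrt{f_1f_2}\le\Big(1+\frac{\sigma^2}2\operatorname{tr}(F^\top\Omega_1^{-1}F)\Big)^{-1/4}.$$

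*Proof.* Put $\Omega=(\Omega_1+\Omega_2)/2$. For fixed $u$, the affinity of the two Gaussian laws of $y$ is [7]

$$\frac{(\det\Omega_1\det\Omega_2)^{1/4}}{(\det\Omega)^{1/2}}\exp\Big(-\frac18\big\|\Omega^{-1/2}(\mu_2-\mu_1+Fu)\big\|^2\Big).$$

For any vector $z$ and matrix $B$, Gaussian integration gives

$$\mathbb E\,e^{-\|z+Bu\|^2/2}=\frac{\exp\big(-\frac12z^\top(I+\sigma^2BB^\top)^{-1}z\big)}{\det(I+\sigma^2BB^\top)^{1/2}}\le\det(I+\sigma^2BB^\top)^{-1/2}.$$

Taking $B=\Omega^{-1/2}F/2$ yields

$$\int\sqrt{f_1f_2}\le\frac{(\det\Omega_1\det\Omega_2)^{1/4}}{\det(\Omega+\sigma^2FF^\top/4)^{1/2}} .$$

The matrix in the denominator is the average of $\Omega_2$ and $\Omega_1+\sigma^2FF^\top/2$. By concavity of $\log\det$, the ratio is at most $\det(I+\sigma^2F^\top\Omega_1^{-1}F/2)^{-1/4}$. Finally, $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$. ∎

We also need a sequential form of the standard square-root likelihood argument; see, for example, [18]. It uses Ville's inequality [17]: a nonnegative supermartingale with $X_0=1$ satisfies $\Pr(\sup_nX_n\ge x)\le1/x$.

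**Lemma 6.** *Divide time into windows of length $m$, where $m$ divides $\tau$, and fix $i\ne i_\star$. Suppose that the conditional affinity between models $i$ and $i_\star$ is at most $e^{-J(j)}$ in every window that uses controller $j$. Then there is a random variable $Z_i\ge0$ with*

$$\Pr(Z_i\ge z)\le e^{-z}\quad(z\ge0),\qquad \mathbb E\,e^{Z_i/2}\le2,$$

*such that, whenever $i_\ell=i$, the sum of $J$ over the windows before episode $\ell$ is at most $Z_i$.*

*Proof.* Define

$$X_n=\exp\Big(\frac{s_i(nm)-s_{i_\star}(nm)}2+\sum_{r<n}J(p_{rm})\Big).$$

The index $p_{nm}$ is $\mathcal F_{nm}$-measurable. Hence

$$\mathbb E[X_{n+1}\mid\mathcal F_{nm}]=X_n\,e^{J(p_{nm})}\int\sqrt{f_if_{i_\star}}\le X_n .$$

Let $Z_i=\log\sup_nX_n$. Ville's inequality gives the tail bound, and integrating it gives the moment bound. If $i_\ell=i$, then $s_i(\ell\tau)\ge s_{i_\star}(\ell\tau)$, which proves the last claim. ∎

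## B Proof of Proposition 1

All operators act on the window, and we omit the superscript $m$. Let $P_i$ be the zero-state map from $\bar u$ to $y$ of plant $i$. It is strictly block lower triangular, and $K_j$ is block lower triangular. Therefore

$$S_{ij}=(I-P_iK_j)^{-1},\qquad U_{ij}=(I-K_jP_i)^{-1}$$

exist, and $\mathcal G_{ij}=S_{ij}P_i=P_iU_{ij}$. From $P_{i'}-P_i=(I-P_iK_j)P_{i'}-P_i(I-K_jP_{i'})$ we get the resolvent identity

$$\mathcal G_{i'j}-\mathcal G_{ij}=S_{ij}(P_{i'}-P_i)U_{i'j}. \tag{5}$$

**Step 1: the law of a window.** Under model $i$,

$$y=\mu_i+P_i\bar u+n,\qquad \bar u=u+K_jy+\mu_0 .$$

Here $\mu_i$ and $\mu_0$ are the free responses from $\hat x_{i,t}$ and $\check x_t$, so both are $\mathcal F_t$-measurable. The vector $n$ collects the responses to $x_t-\hat x_{i,t}$, $w$ and $\eta$.

By Appendix A, $n\sim\mathcal N(0,\Sigma_i)$ independently of $(\mathcal F_t,u)$. The matrix $\Sigma_i\succeq\sigma_\eta^2I$ depends only on $i,t,m$. Solving for $y$ gives

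$$y=S_{ij}(\mu_i+P_i\mu_0)+\mathcal G_{ij}u+S_{ij}n. \tag{6}$$

The same formula holds for model $i'$.

**Step 2: a bound on the noise.** Since $\Sigma_i$ does not depend on the switching rule, we may bound it in the experiment where plant $i$ runs with controller $i$ from time zero. In that experiment the output covariance on any window is at most $(\varrho\zeta\sigma_u)^2I$. The three terms in (6) are independent, so

$$S_{ii}\Sigma_iS_{ii}^\top\preceq(\varrho\zeta\sigma_u)^2I,\qquad\text{that is,}\qquad \Sigma_i^{-1}\succeq\frac{S_{ii}^\top S_{ii}}{(\varrho\zeta\sigma_u)^2}. \tag{7}$$

**Step 3: cancelling the unstable loop.** Apply Lemma 5 with $\Omega_1=S_{ij}\Sigma_iS_{ij}^\top$ and $F=\mathcal G_{i'j}-\mathcal G_{ij}$. By (5), $S_{ij}$ cancels in $F^\top\Omega_1^{-1}F$. Then (7) gives

$$\int\sqrt{f_if_{i'}}\le\Big(1+\frac{\|D_j\|_F^2}{2\varrho^2\zeta^2}\Big)^{-1/4},\qquad D_j:=S_{ii}(P_{i'}-P_i)U_{i'j}. \tag{8}$$

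**Step 4: changing the controller.** By (5), $D_i=\mathcal G_{i'i}-\mathcal G_{ii}$, so $\|D_i\|_F\ge g$. For any $j$,

$$D_i=D_j(I-K_jP_{i'})U_{i'i}=D_j\big[I+(K_i-K_j)(\mathcal G_{ii}+D_i)\big].$$

Since $\|\mathcal G_{ii}\|\le\zeta$ and $\|K_i-K_j\|\le2k_m$,

$$\|D_j\|_F\ge\frac{\|D_i\|_F}{1+2k_m(\zeta+\|D_i\|_F)}\ge\frac g{\sqrt{\chi_m(g)}} .$$

The last step holds because the middle expression increases with $\|D_i\|_F$.

Put $x=g^2/(2\varrho^2\zeta^2)$. For every $\chi\ge1$,

$$\frac14\log\Big(1+\frac x\chi\Big)\ge\frac x{4(\chi+x)}\ge\frac x{4\chi(1+x)}=\frac{\mathcal I(g)}\chi .$$

Use this in (8), with $\chi=1$ if $j=i$ and with $\chi=\chi_m(g)$ in general. ∎

## C Proof of Proposition 2

All signals are stacked over $0\le t<\tau$.

**Step 1: the input–output gain.** The zero-state map $(\eta,u)\mapsto(y,\bar u)$ of loop $[i,j]$ is

$$\mathcal T_{ij}=\begin{bmatrix}I&0\\K_j&I\end{bmatrix}+\begin{bmatrix}I\\K_j\end{bmatrix}\mathcal G_{ij}\begin{bmatrix}K_j&I\end{bmatrix}.$$

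Hence $\|\mathcal T_{ij}\|\le\|\mathcal T_{jj}\|+(1+k_\tau^2)\varepsilon\le\Gamma+1\le2\Gamma$.

**Step 2: the free response.** Let $(x,\check x,y,\bar u)$ be the trajectory of loop $[i,j]$ with $d=0$ and a unit initial state $(x_0,\check x_0)$. We compare it with two other free responses:

- $(y^\circ,\bar u^\circ)$, from loop $[i,i]$ started at $(x_0,0)$;
- $(y',\bar u')$, from loop $[j,j]$ started at $(0,\check x_0)$.

By (1), their norms are at most $\Gamma\|x_0\|$ and $\Gamma\|\check x_0\|$, respectively. Equal initial states cancel, so $y-y^\circ=P_i(\bar u-\bar u^\circ)$ and $\bar u-\bar u'=K_j(y-y')$. These equations say that

$$(y-y',\ \bar u-\bar u^\circ)=\mathcal T_{ij}\,(y^\circ-y',\ \bar u'-\bar u^\circ).$$

The argument on the right has norm at most $\sqrt2\,\Gamma$, and $\|(y',\bar u^\circ)\|\le\Gamma$. Thus

$$\|(y,\bar u)\|\le2\sqrt2\,\Gamma^2+\Gamma\le4\Gamma^2 .$$

**Step 3: the internal states.** The sequence $(x_t,0)$ is a state trajectory of loop $[i,i]$ with input $d_t=(0,\bar u_t,-y_t)$, because the controller then measures zero. Likewise, $(0,\check x_t)$ is a state trajectory of loop $[j,j]$ with input $d_t=(0,-\bar u_t,y_t)$, because the plant then receives zero. Applying (1) to both gives

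$$\sum_{t<\tau}\|\xi_t\|^2\le\Gamma^2(1+32\Gamma^4)\le Q .$$

By homogeneity, with $A=A_{[i,j]}$,

$$\sum_{t<\tau}\|A^t\xi\|^2\le Q\|\xi\|^2\qquad\text{for all }\xi. \tag{9}$$

**Step 4: contraction.** We use a finite-horizon form of Datko's argument [4]. For a unit vector $\xi$, put $H_n=\sum_{t=n}^{\tau-1}\|A^t\xi\|^2$. Applying (9) to $A^n\xi$ gives $H_n\le Q\|A^n\xi\|^2$, so $H_{n+1}\le(1-1/Q)H_n$. Therefore

$$\|A^{\tau-1}\xi\|^2=H_{\tau-1}\le Qe^{-(\tau-1)/Q}.$$

Inequality (9) also gives $\|A\|^2\le Q$. Hence $\|A^\tau\|^2\le Q^2e^{-(\tau-1)/Q}\le1/4$. ∎

## D Proof of Theorem 3

### Part 1: Sample complexity

Use windows of length $2h$. Each of the first $h$ Markov parameters appears at least $h$ times in $\mathcal G^{2h}_{ij}$. Assumption 1 therefore allows $g=\gamma\sqrt h$ in Proposition 1 for every ordered pair of distinct models. Put

$$\chi=\chi_{2h}(\gamma\sqrt h),\qquad \beta=\frac\tau{4\tau+16\varrho^2\zeta^2/\gamma^2}\le\frac14,\qquad \lambda=\frac\beta\chi .$$

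An episode has $\tau/(2h)$ windows, and

$$\frac\tau{2h}\,\mathcal I(\gamma\sqrt h)=\frac\tau{8h+16\varrho^2\zeta^2/\gamma^2}\ge\beta .$$

Apply Lemma 6 to each $i\ne i_\star$. Every episode contributes at least $\lambda$ to the sum in that lemma. An episode using controller $i$ contributes at least $\beta$. So does an episode using controller $i_\star$, because the affinity is symmetric in the two models.

In particular, $i_\ell=i$ implies $\lambda\ell\le Z_i$, so almost surely there are finitely many mismatched episodes. Let $n-1$ be the index of the last one, with $n=0$ if there is none.

Assign each mismatched episode to its own controller. Assign each matched episode before episode $n-1$ to controller $i_{n-1}$. Suppose that $i$ receives the episodes $\ell_1<\dots<\ell_r$. Then $i$ is selected in episode $\ell_r$. The episodes before $\ell_q$ each contribute at least $\lambda$, and the episodes $\ell_q,\dots,\ell_{r-1}$ each contribute at least $\beta$. Hence

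$$\lambda\ell_q+\beta(r-q)\le Z_i,\qquad 1\le q\le r. \tag{10}$$

**Case 1: $\chi\le N$.** By (10), $\sum_qe^{\lambda\ell_q/2}\le e^{Z_i/2}/(1-e^{-\beta/2})$. Summing over $i$ counts each of the episodes $0,\dots,n-1$ once, so

$$\frac{e^{\lambda n/2}-1}{e^{\lambda/2}-1}\le\frac{\sum_{i\ne i_\star}e^{Z_i/2}}{1-e^{-\beta/2}} .$$

Since $\lambda\le\beta\le1/4$, we have $(e^{\lambda/2}-1)/(1-e^{-\beta/2})\le e^{1/4}\lambda/\beta\le1.3/\chi$. Thus

$$\mathbb E\,e^{\lambda n/2}\le1+2.6N/\chi\le4N/\chi .$$

By Markov's inequality, $n\le(2\chi/\beta)\log(4N/(\chi\delta))$ with probability at least $1-\delta$.

**Case 2: $\chi>N$.** Taking $q=1$ in (10) gives $r\le1+Z_i/\beta$. Let $\bar Z$ be the average of the $N-1$ variables $Z_i$. Then $n\le N(1+\bar Z/\beta)$, and $\mathbb E\,e^{\bar Z/2}\le2$ by convexity. With probability at least $1-\delta$,

$$n\le N+\frac{2N}\beta\log\frac2\delta\le\frac{2N}\beta\log\frac4\delta .$$

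In both cases $n\tau\le(2\tau/\beta)M\log(4N/(M\delta))$. Since $n\tau$ is an integer, $n\tau\le T_{\rm id}$.

### Part 2: System stability

**Proof of (2).** Work on the event of Part 1 and fix the realized switching signal. The map $d\mapsto\xi$ is then linear. Write $\xi=\xi'+\xi''$, where $\xi'$ is the response to the inputs before $T_{\rm id}$ and $\xi''$ is the response to the remaining inputs.

Only the matched loop acts on $\xi''$. By (1),

$$\sum_{t\le T}\|\xi''_t\|^2\le\Gamma^2\sum_{t=T_{\rm id}}^T\|d_t\|^2 .$$

For $t\le T_{\rm id}$ we have $\|\xi'_t\|\le\sum_{s<t}R^{t-s}\|d_s\|$. Since $R\ge2$, Young's convolution inequality gives

$$\sum_{t\le T_{\rm id}}\|\xi'_t\|^2\le4R^{2T_{\rm id}}\sum_{t<T_{\rm id}}\|d_t\|^2 .$$

Also $\sum_{t\ge T_{\rm id}}\|\xi'_t\|^2\le\Gamma^2\|\xi'_{T_{\rm id}}\|^2$ by (1). The total energy of $\xi'$ is therefore at most $\Gamma^2$ times the last displayed bound. Now (2) follows from $\|\xi_t\|^2\le2\|\xi'_t\|^2+2\|\xi''_t\|^2$.

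**Proof of (3).** Call $i$ *unsafe* if $\|A_{[i_\star,i]}^\tau\|>1/2$. By Proposition 2, an unsafe $i$ satisfies $\|\mathcal G^\tau_{i_\star i}-\mathcal G^\tau_{ii}\|_F>\varepsilon$. In particular, $i\ne i_\star$.

Apply Proposition 1 and Lemma 6 to each unsafe $i$, with $m=\tau$, $g=\varepsilon$ and $J\equiv\mathcal I(\varepsilon)/\chi_\tau(\varepsilon)$. By a union bound, all the resulting $Z_i$ are at most $\log(N/\delta)$ with probability at least $1-\delta$. On this event, an unsafe controller is selected in episode $\ell$ only if $\ell J\le\log(N/\delta)$. Since $1/\mathcal I(\varepsilon)\le12\varrho^2\zeta^2/\varepsilon^2$, the number of unsafe episodes is at most

$$n_0=1+\frac{12\varrho^2\zeta^2\chi_\tau(\varepsilon)}{\varepsilon^2}\log\frac N\delta .$$

Let $\Phi(t,s)$ be the realized state transition matrix. The interval $[s,t)$ consists of at least $(t-s)/\tau-2$ complete episodes and fewer than $2\tau$ other steps. Each safe episode contributes a factor of norm at most $1/2$, and each unsafe episode a factor of norm at most $R^\tau$. Therefore

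$$\|\Phi(t,s)\|\le(2R^\tau)^{n_0+2}\,2^{-(t-s)/\tau}.$$

We have $\|\xi_t\|\le R\sum_{s<t}\|\Phi(t,s+1)\|\,\|d_s\|$ and $\sum_{r\ge0}2^{-r/\tau}\le2\tau$. Young's inequality gives

$$\sum_{t\le T}\|\xi_t\|^2\le4\tau^2R^2(2R^\tau)^{2n_0+4}\sum_{t\le T}\|d_t\|^2. \tag{11}$$

Since $\zeta\le\Gamma$ and $\varrho^2\log(N/\delta)\ge\log2$, the factor in (11) is at most $(N/\delta)^{c\varrho^2}$ for some $c=c(\tau,\Gamma,R,k_\tau)$. This proves (3).

For the realized switching signal, (11) holds for every input sequence. On the intersection of the two events, we may therefore apply it to $\xi'$. This gives (2) with $C_0=2(N/\delta)^{c\varrho^2}$. ∎

## E Proof of Theorem 4

All three parts follow from one estimate. Its proof uses the data-processing method for bandit lower bounds [5].

**Lemma 7.** *Consider (4) with $b\ne0$ and $\delta\le1/4$, and put $\Lambda=\min\{N,\varrho^2/b^2\}$. Success by time $T$ requires*

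$$T+1\ge\min\Big\{\frac N4,\ \frac\Lambda3\log\frac N{2\Lambda\delta}\Big\}.$$

*Proof.* We may assume $T+1\le N/4$. Run the supervisor on the auxiliary systems

$$\mathbb P_0:\ x_{t+1}=ax_t+v^\top\bar u_t+w_t,\qquad \mathbb P_i:\ x_{t+1}=ax_t+v^\top\bar u_t+b\,\mathbf e_i^\top u_t+w_t .$$

These symbols denote the laws of the seed and $(x_t,u_t,\eta_t)_{t\le T}$. Let $\mathcal E_i$ be the event that $p_t=i$ for some $t\le T$.

With the same noise and seed, the $i$th auxiliary system agrees with plant $i$ up to and including the first selection of controller $i$. Hence $\mathbb P_i(\mathcal E_i)\ge1-\delta$ for every $i$. At most $T+1$ controllers are selected by time $T$, so some $i$ satisfies

$$q:=\mathbb P_0(\mathcal E_i)\le\frac{T+1}N\le\frac14 .$$

Fix this $i$ and put $p=\mathbb P_i(\mathcal E_i)\ge3/4$.

Given the past, the two laws of $x_{t+1}$ are Gaussian with variance $\sigma_w^2$, and their means differ by $b\,\mathbf e_i^\top u_t$. By the chain rule, the relative entropy between $\mathbb P_i$ and $\mathbb P_0$ equals $Tb^2/(2\varrho^2)$ in each direction. Adding the two directions and applying data processing to the indicator of $\mathcal E_i$ gives

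$$\frac{Tb^2}{\varrho^2}\ge(p-q)\log\frac{p(1-q)}{q(1-p)}\ge\frac12\log\frac N{2(T+1)\delta}.$$

Let $z=(T+1)/\Lambda$, which is at least $Tb^2/\varrho^2$. Then $3z\ge2z+\log z\ge\log(N/(2\Lambda\delta))$. ∎

In (4), write $B_i=(v+b\mathbf e_i)^\top$. Then $A_{[i,j]}=a-\kappa B_i\mathbf e_j$ and $k_m=|\kappa|$. The first two Markov parameters of loop $[i,j]$ are $B_i$ and $A_{[i,j]}B_i$. Since $C_{[i,j]}=1$, the observability assumption of [15] holds with $\nu=\varepsilon_c=1$. In the examples below, every unstable pole has modulus at least 2, so $\varepsilon_a=1$ is admissible.

**Part (a).** Take $a=0$, $v=\mathbf e_0$, $b=\gamma/k$ and $\kappa=k$. The matched pole is $-\gamma$ and the mismatched poles are zero. The second Markov parameters of $[i,j]$ and $[j,j]$ therefore differ in norm by $\gamma\|B_j\|\ge\gamma$. If $k=1$, then also $\|B_i-B_{i'}\|=\sqrt2\,\gamma$ for all $i\ne i'$, which gives the pairwise separation of [15].

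The matched loop is $x_{t+1}=-\gamma x_t-\gamma\eta_t+B_iu_t+w_t$. Hence

$$\zeta\le1+\frac{\sqrt{2+2\gamma^2}}{1-\gamma}\le5 .$$

Lemma 7 gives the claim.

**Part (b).** Take $a=0$, $v=\mathbf e_0+N^{-1/2}\sum_{j=1}^N\mathbf e_j$, $b=-N^{-1/2}$ and $\kappa=2N$. Then $B_i\mathbf e_i=0$ and $1\le\|B_i\|^2\le2$. The matched loop is $x_{t+1}=B_iu_t+w_t$, so $\zeta\le2$. Every mismatched pole equals $-2\sqrt N$.

Under controller $j$, the second Markov parameters of two mismatched plants differ in norm by $2\sqrt2$. Those of a mismatched plant and plant $j$ differ by at least $2\sqrt N$. All pairs are thus separated with $\gamma=1$. In Lemma 7 we have $\Lambda=N$, so

$$T+1\ge N\min\Big\{\frac14,\frac{\log2}3\Big\}\ge\frac N5 .$$

**Part (c).** Take $a=2$, $v=0$, $b=1/8$ and $\kappa=16$. The mismatched poles equal 2, and the matched loop is

$$x_{t+1}=-2\eta_t+\mathbf e_i^\top u_t/8+w_t .$$

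The first Markov parameters are pairwise $\sqrt2/8$ apart. The constants $\Gamma$, $R$ and $k_m$ are bounded independently of $N$.

Put $L=\log(N/\delta)$ and $T=\lceil4\varrho^2L\rceil+1$. Then $T+1\le5\varrho^2L<N/4$. Consider Lemma 7 with $3\delta$ in place of $\delta$. We have $\Lambda=64\varrho^2$, and $\sqrt N\ge384\varrho^2$ gives

$$\frac\Lambda3\log\frac N{6\Lambda\delta}\ge\frac{64\varrho^2}3\log\frac{\sqrt N}\delta\ge10\varrho^2L>T+1 .$$

So for some $i=i_\star$, with probability greater than $3\delta$, controller $i$ is never selected by time $T$. On this event $x_T$ equals

$$X=\sum_{t<T}2^{T-1-t}\big(\mathbf e_i^\top u_t/8+w_t\big).$$

Unconditionally, $X$ is a centered Gaussian with variance at least $4^{T-1}\sigma_w^2$. Hence $|X|\ge\delta\,2^{T-1}\sigma_w$ except with probability at most $\delta$. Also,

$$\mathbb E\sum_{t\le T}\|d_t\|^2\le(T+1)(N+3)\sigma_w^2\le N^2\sigma_w^2 .$$

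By Markov's inequality, this energy is at most $N^2\sigma_w^2/\delta$ except with probability at most $\delta$. With probability greater than $\delta$, all three events occur, and then

$$\frac{x_T^2}{\sum_{t\le T}\|d_t\|^2}\ge\frac{4^{T-1}\delta^3}{N^2}\ge\Big(\frac N\delta\Big)^{4\varrho^2\log4-3}>\Big(\frac N\delta\Big)^{2\varrho^2}.\qquad∎$$
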